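\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\Pois}{\operatorname{Poisson}}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\dd}{\,d}

\title{One Extended One-Liner Construction for the\\
Gamma, Poisson, and Binomial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of Greaves's theorem that the gamma, Poisson, and
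  binomial laws can be generated exactly, for all parameter values, by elementary functions of
  three independent uniforms. One construction covers all three families, and for Poisson and
  binomial it needs only two uniforms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A family of distributions $\{P_\theta\}$ can be sampled without loops if there is a fixed
formula $T$ with
\[
  T(U_1,\ldots,U_k;\theta)\sim P_\theta
  \quad\text{for all }\theta,
  \qquad U_1,\ldots,U_k\overset{\mathrm{i.i.d.}}{\sim}\Unif(0,1).
\]
In Devroye's model~\cite{Devroye1996,Devroye2006}, the formula is a finite directed acyclic
graph, the same for every $\theta$, whose nodes apply operations from
\[
  \mathcal F=\{+,-,\times,/,\bmod,\operatorname{round},|\cdot|,
  \operatorname{sign},\lfloor\cdot\rfloor,\lceil\cdot\rceil,
  \sin,\cos,\exp,\log,\tan,\arctan\}
\]
in exact real arithmetic. Such a $T$ is an \emph{extended one-liner}, and the family is then
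\emph{$k$-simple}. We call a function \emph{elementary} if a graph of this kind computes it from
its arguments, the parameters, and constants. Powers $x^y=\exp(y\log x)$ with $x>0$ are
elementary, and so are the indicators $\1_{\{x>y\}}=\lceil\operatorname{sign}(x-y)/2\rceil$.
We may therefore use definitions with a fixed number of cases. A branch that is not selected can
be given fixed valid inputs, so that it performs no undefined operation. Events of probability
zero are ignored.

Greaves~\cite{Greaves2026} answered a question of Devroye by proving that the gamma, Poisson,
and binomial families are 3-simple. He runs the acceptance-complement method of Kronmal and
Peterson~\cite{KronmalPeterson1981} with bounded unbiased estimates, or \emph{random weights},
in place of $1/\Gamma(a)$, $1/k!$, and $\binom Nk$. The proof uses two integral identities, a
tight Gaussian envelope for each of the three families, and a separate gamma sampler for
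$a<1$~\cite{GreavesBelowOne}. Devroye~\cite{Devroye2026} simplified the gamma construction, with
a four-piece envelope for $a\geq5$ and additional uniforms for smaller shapes. He also gave an
acceptance-complement method on a grid for log-concave densities that can be evaluated exactly,
and noted that it extends to unimodal densities with tail bounds. He does not treat the discrete
families.

We prove the whole theorem with one sampler, a version of Devroye's grid that accepts a random
weight. A fine grid absorbs any constant factor, so no sharp inequality is needed. Two
observations bring all three families within its scope. First, the logarithm of a gamma variate
can be scaled so that one crude envelope, and one weight built from a single uniform, work for
every $a>0$. This removes the split by shape. Second, $k!$ and $\binom Nk$ are already
elementary, by formulas that go back to Julia Robinson~\cite{Robinson1952}. The discrete families
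then need no random weights, and their envelopes reduce to one use of the arithmetic--geometric
mean inequality. They even turn out to be 2-simple. Beyond calculus, the proofs quote only
Hankel's integral for $1/\Gamma$ and Euler's product for the sine.

Our conventions for the three laws are
\[
  \begin{aligned}
    \Gam(a):\quad &x^{a-1}e^{-x}/\Gamma(a), &&x>0, &&a>0,\\
    \Pois(\lambda):\quad &e^{-\lambda}\lambda^k/k!, &&k=0,1,\ldots, &&\lambda>0,\\
    \Bin(N,p):\quad &\tbinom Nk p^k(1-p)^{N-k}, &&k=0,\ldots,N, &&N\geq1,\ 0\leq p\leq1.
  \end{aligned}
\]
A scale parameter for the gamma law costs one further multiplication.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Acceptance-Complement on a Grid}

Call $f:\R\to[0,1]$ a \emph{profile} if it is nondecreasing on $(-\infty,0]$, nonincreasing on
$[0,\infty)$, and satisfies
\[
  x^2f(x)\leq1,\qquad x\in\R.
\]
As in \cite[Section~5]{Devroye2026}, we enclose $f$ between two functions $\ell$ and $u$ that
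are constant on the cells of a grid. Fix $n=20$. Cut $[-n,n)$ into the \emph{cells}
$[j/n,(j+1)/n)$, $-n^2\leq j<n^2$, and call the two remaining half-lines the \emph{tails}. On a
cell, let $\ell$ and $u$ be the smaller and the larger of the values of $f$ at its two endpoints.
On the tails, let $\ell(x)=0$ and $u(x)=x^{-2}$. Since $0$ is a grid point, $f$ is monotone on
each closed cell, so $\ell\leq f\leq u$. The gaps telescope on each side of $0$, giving
\begin{equation}
  0<\Delta:=\int(u-\ell)
  =\frac{f(0)-f(-n)}{n}+\frac{f(0)-f(n)}{n}+\frac2n
  \leq\frac4n=\frac15. \label{eq:gap}
\end{equation}

Let $g$ be either $\ell$ or $u-\ell$, and suppose $\int g>0$. One uniform suffices to sample the
density $g/\int g$. List the cells and tails in a fixed order, and let $s_i$ be the fraction of
$\int g$ carried by the first $i$ pieces. Given $v\in(0,1)$, select the piece $i$ with
$s_{i-1}<v\leq s_i$, put $v'=(v-s_{i-1})/(s_i-s_{i-1})$, and define
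\[
  T_g(v)=
  \begin{cases}
    (j+v')/n,&\text{for the cell }[j/n,(j+1)/n),\\
    \pm n/v',&\text{for the right or left tail, respectively}.
  \end{cases}
\]
If $v$ is uniform, then $v'$ is uniform and independent of $i$, so $T_g(v)$ has density
$g/\int g$. The number of pieces is an absolute constant. Hence $\ell$, $u$, $\Delta$, and $T_g$
are elementary whenever $f$ is.

The sampler below uses a random acceptance threshold, as in~\cite{Greaves2026}. Its last line
recycles a uniform in the standard way~\cite{Devroye1986}.

\begin{algorithm}[H]
  \caption{\textsc{Grid}$(f,W)$}
  \label{alg:grid}
  \begin{algorithmic}[1]
    \Require a profile $f$ and a random weight $W$
    \State $U_1,U_2\overset{\mathrm{i.i.d.}}{\sim}\Unif(0,1)$, independent of $W$
    \State $Y\gets T_{u-\ell}(U_1)$
    \State $A\gets W\Delta\,\{f(Y)-\ell(Y)\}/\{u(Y)-\ell(Y)\}$
    \State \textbf{if} $U_2\leq A$ \textbf{then return} $Y$
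    \State \textbf{return} $T_\ell\bigl((U_2-A)/(1-A)\bigr)$
  \end{algorithmic}
\end{algorithm}

\begin{lemma}[Grid sampler]\label{lem:grid}
  Let $f$ be a profile, and let $W$ be a random variable with $0\leq W<5$ and mean $w$. If $wf$
  is a probability density, then the output of Algorithm~\ref{alg:grid} has density $wf$. If,
  in addition, $f$ is elementary, then the output is an elementary function of $(U_1,U_2,W)$.
\end{lemma}

\begin{proof}
  From $\ell\leq f\leq u$ and \eqref{eq:gap} we get $0\leq A<1$. The proposal $Y$ has density
  $(u-\ell)/\Delta$ and is independent of $W$, so for every Borel set $B$,
  \[
    \Pp(U_2\leq A,\ Y\in B)=\E[A\1_{\{Y\in B\}}]=w\int_B(f-\ell).
  \]
  Taking $B=\R$ gives $\Pp(U_2>A)=w\int\ell$. This probability is positive because $A<1$, so
  $T_\ell$ is defined. Conditionally on $U_2>A$, the variable $(U_2-A)/(1-A)$ is uniform. The
  output therefore lies in $B$ with probability
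  \[
    w\int_B(f-\ell)+\Bigl(w\int\ell\Bigr)\frac{\int_B\ell}{\int\ell}=w\int_Bf.
  \]
  Each line of the algorithm is elementary when $f$ is.
\end{proof}

\subsection{Normalizing Constants}

For $1/\Gamma(a)$ we follow Greaves in reading Hankel's integral as an expectation. Since any
bound below $5$ will do, an exponential variate can replace his normal one, and no restriction
on $a$ is needed.

\begin{lemma}[Gamma weight]\label{lem:weight}
  For $a>0$, put $b=1+\sqrt{2a}$ and define
  \[
    H(t)=\frac{\sin\pi t}{\pi t}\,e^{\pi t\cot(\pi t)-1}\quad(0<t<1),
    \qquad
    W_a(t)=
    \begin{cases}
      e^{bt}H(t)^a,&0<t<1,\\
      0,&t\geq1.
    \end{cases}
  \]
  Then $0\leq W_a\leq e^{3/2}<5$, and for $U\sim\Unif(0,1)$,
  \[
    \E\,W_a\Bigl(\frac{-\log U}{b}\Bigr)=\frac{b\,(a/e)^a}{\Gamma(a+1)}.
  \]
\end{lemma}

\begin{proof}
  Given in Appendix~\ref{app:weight}.
\end{proof}

The constants in the discrete laws can be computed exactly. The following formulas are
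Robinson's~\cite{Robinson1952}, up to the choice of $B$ and $M$; see also~\cite{Prunescu2024}.

\begin{lemma}[Binomial coefficients and factorials]\label{lem:factorial}
  For integers $N\geq k\geq0$, with $B=2^{N+1}$ and $M=(k+1)^{k+2}$,
  \[
    \binom Nk=\left\lfloor\frac{(B+1)^N}{B^k}\right\rfloor\bmod B,
    \qquad
    k!=\left\lfloor M^k\Big/\binom Mk\right\rfloor.
  \]
  In particular, $\binom Nk$ and $k!$ are elementary.
\end{lemma}

\begin{proof}
  Given in Appendix~\ref{app:factorial}.
\end{proof}

\section{Gamma Extended One-Liner}
\label{sec:gamma}

We sample the logarithm of the gamma variate, a device familiar from rejection
methods~\cite{XiTanLiu2013,Devroye2014}. For $a>0$, let
\[
  b=1+\sqrt{2a},\qquad \sigma=\frac ba,\qquad
  \psi(s)=e^s-1-s,\qquad f_a(x)=e^{-a\psi(\sigma x)}.
\]
By a change of variables, $ae^{\sigma X}$ has law $\Gam(a)$ exactly when $X$ has density
\begin{equation}
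  \frac{\sigma\,(ae^{\sigma x})^a\exp(-ae^{\sigma x})}{\Gamma(a)}
  =\frac{b\,(a/e)^a}{\Gamma(a+1)}\,f_a(x),\qquad x\in\R. \label{eq:log-gamma}
\end{equation}

\begin{lemma}[Gamma envelope]\label{lem:gamma-envelope}
  The function $f_a$ is a profile for every $a>0$.
\end{lemma}

\begin{proof}
  Given in Appendix~\ref{app:gamma-envelope}.
\end{proof}

\begin{algorithm}[H]
  \caption{$\Gam(a)$ from three uniforms}
  \label{alg:gamma}
  \begin{algorithmic}[1]
    \Require $a>0$
    \State $U_3\sim\Unif(0,1)$, $W\gets W_a(-(\log U_3)/b)$
    \State $X\gets\textsc{Grid}(f_a,W)$
    \State \textbf{return} $ae^{\sigma X}$
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[Gamma]\label{thm:gamma}
  The output of Algorithm~\ref{alg:gamma} has law $\Gam(a)$ for all $a>0$, and the gamma family
  is 3-simple.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:gamma-envelope}, $f_a$ is a profile. By Lemma~\ref{lem:weight}, $0\leq W<5$
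  and $(\E W)f_a$ is the density \eqref{eq:log-gamma}. Lemma~\ref{lem:grid} shows that $X$ has
  this density. Since $f_a$ and $W_a$ are elementary, $ae^{\sigma X}$ is an elementary function
  of $(U_1,U_2,U_3)$.
\end{proof}

\section{Discrete Extended One-Liners}
\label{sec:discrete}

Let $(\pi_k)_{k\in\mathbb Z}$ be a \emph{log-concave} probability mass function: its support is
an interval of integers, on which the ratios $\pi_k/\pi_{k-1}$ are nonincreasing. Let $m$ be a
mode, and rescale the histogram of $(\pi_k)$ to have height one:
\begin{equation}
  h=\pi_m,\qquad f(x)=\frac{\pi_{m+\lfloor x/h\rfloor}}{h}. \label{eq:histogram}
\end{equation}
Inverse-square envelopes of the following kind are known from universal rejection
algorithms~\cite{Leydold2001}.

\begin{lemma}[Discrete envelope]\label{lem:discrete-envelope}
  The function $f$ in \eqref{eq:histogram} is a profile.
\end{lemma}

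\begin{proof}
  Given in Appendix~\ref{app:discrete-envelope}.
\end{proof}

\begin{algorithm}[H]
  \caption{A discrete log-concave law from two uniforms}
  \label{alg:discrete}
  \begin{algorithmic}[1]
    \Require a log-concave $(\pi_k)$ with mode $m$, and $h,f$ as in \eqref{eq:histogram}
    \State $X\gets\textsc{Grid}(f,1)$
    \State \textbf{return} $m+\lfloor X/h\rfloor$
  \end{algorithmic}
\end{algorithm}

\begin{proposition}[Discrete log-concave families]\label{prop:discrete}
  The output of Algorithm~\ref{alg:discrete} has mass function $(\pi_k)$. A family of
  log-concave mass functions is 2-simple if $k\mapsto\pi_k$ and a mode $m$ are elementary.
\end{proposition}

\begin{proof}
  The set of $x$ with $m+\lfloor x/h\rfloor=k$ is an interval of length $h$, and the integral of
  $f$ over it is $\pi_k$. Hence $f$ is a probability density. By
  Lemmas~\ref{lem:discrete-envelope} and~\ref{lem:grid}, with $W=1$, the variable $X$ has density
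  $f$, so the output equals $k$ with probability $\pi_k$. If $\pi_k$ and $m$ are elementary, so
  are $h$ and $f$, and the output is an elementary function of $(U_1,U_2)$.
\end{proof}

\subsection{Poisson}

\begin{theorem}[Poisson]\label{thm:poisson}
  The family $\Pois(\lambda)$, $\lambda>0$, is 2-simple, and hence 3-simple.
\end{theorem}

\begin{proof}
  The mass function is elementary by Lemma~\ref{lem:factorial}. The ratio
  $\pi_k/\pi_{k-1}=\lambda/k$ decreases in $k\geq1$, and it is at least $1$ exactly when
  $k\leq\lambda$. Proposition~\ref{prop:discrete} applies with $m=\lfloor\lambda\rfloor$.
\end{proof}

\subsection{Binomial}

\begin{theorem}[Binomial]\label{thm:binomial}
  The family $\Bin(N,p)$, $N\geq1$, $0\leq p\leq1$, is 2-simple, and hence 3-simple.
\end{theorem}

\begin{proof}
  If $p\in\{0,1\}$, return $Np$. For $0<p<1$, the mass function is elementary by
  Lemma~\ref{lem:factorial}. The ratio
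  \[
    \frac{\pi_k}{\pi_{k-1}}=\frac{(N+1-k)\,p}{k\,(1-p)},\qquad 1\leq k\leq N,
  \]
  decreases in $k$, and it is at least $1$ exactly when $k\leq(N+1)p$.
  Proposition~\ref{prop:discrete} applies with $m=\lfloor(N+1)p\rfloor$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Theorems~\ref{thm:gamma}, \ref{thm:poisson}, and~\ref{thm:binomial} recover the result
of~\cite{Greaves2026} with the same operations and parameter ranges, and save one uniform in the
discrete cases. Proposition~\ref{prop:discrete} covers further families with no new estimates.
For example, the hypergeometric mass function $\binom Kk\binom{N-K}{r-k}/\binom Nr$ is
log-concave with mode $\lfloor(K+1)(r+1)/(N+2)\rfloor$, so that family is 2-simple too.

The gain is in the proof and not in running time. Our grid has $802$ pieces, and
Lemma~\ref{lem:factorial}, which only the discrete samplers use, passes through integers far too
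large for floating-point arithmetic. Neither matters in Devroye's model, but for numerical work
the samplers of \cite{Greaves2026,Devroye2026} remain preferable.

\appendix

\section{Normalizing Constant Proofs}

\subsection{Gamma Weight}\label{app:weight}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
  Hankel's formula \cite[Eq.~5.9.2]{DLMF} states that
  \[
    \frac1{\Gamma(a)}=\frac1{2\pi i}\int e^zz^{-a}\dd z.
  \]
  Here $z^{-a}$ is the principal branch, and the contour comes from $-\infty$ below the negative
  real axis, passes to the right of $0$, and returns to $-\infty$ above the axis. We take the
  classical steepest-descent contour~\cite{Temme1996}
  \[
    z=a\,\frac{\theta}{\sin\theta}\,e^{i\theta}=a\theta\cot\theta+ia\theta,
    \qquad -\pi<\theta<\pi.
  \]
  On it, $e^zz^{-a}=(e/a)^aH(|\theta|/\pi)^a$ is real, and $dz$ has imaginary part
  $a\dd\theta$. Taking real parts in Hankel's formula gives
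  $1/\Gamma(a)=a(e/a)^a\int_0^1H(t)^a\dd t$. Since $-(\log U)/b$ has density $be^{-bt}$ on $t>0$,
  \[
    \E\,W_a\Bigl(\frac{-\log U}{b}\Bigr)=b\int_0^1H(t)^a\dd t=\frac{b\,(a/e)^a}{\Gamma(a+1)}.
  \]
  For $0<t<1$ we have $\pi t\cot(\pi t)\leq1$ and
  $\sin(\pi t)/(\pi t)=\prod_{j\geq1}(1-t^2/j^2)\leq1-t^2$. Thus $0<H(t)\leq e^{-t^2}$, and
  \[
    \log W_a(t)\leq t+\bigl(\sqrt{2a}\,t-at^2\bigr)\leq1+\frac12.\qedhere
  \]
\end{proof}

\subsection{Binomial Coefficients and Factorials}\label{app:factorial}

\begin{proof}[Proof of Lemma~\ref{lem:factorial}]
  In the expansion $(B+1)^N=\sum_j\binom NjB^j$, every coefficient is at most $2^N<B$. The
  coefficients are therefore the base-$B$ digits of $(B+1)^N$, which is the first formula.

  For the second, write $M^k/\binom Mk=k!/P$ with $P=\prod_{0\leq i<k}(1-i/M)$. We have
  $M>k^2(k!+1)$: this is clear for $k=0$, and for $k\geq1$ it follows from $(k+1)^k\geq k!+1$.
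  Hence
  \[
    1\geq P\geq1-\frac{k^2}{M}>\frac{k!}{k!+1},
  \]
  and so $k!\leq k!/P<k!+1$.
\end{proof}

\section{Envelope Proofs}

\subsection{Gamma Envelope}\label{app:gamma-envelope}

\begin{proof}[Proof of Lemma~\ref{lem:gamma-envelope}]
  The function $\psi$ is convex with minimum $\psi(0)=0$. So $f_a$ takes values in $[0,1]$ and
  has the required monotonicity, and it remains to bound $x^2f_a(x)$ for $|x|\geq1$. We have
  $\psi(\sigma)\geq\sigma^2/2$. Also $e^{-\sigma}\geq(2-\sigma)/(2+\sigma)$, which is a
  rearrangement of $\tanh(\sigma/2)\leq\sigma/2$. For either sign, therefore,
  \[
    a\psi(\pm\sigma)\geq\frac{a\sigma^2}{2+\sigma}
    =\frac{\sigma+\sqrt{2a}\,\sigma}{2+\sigma}\geq1,
  \]
  because $a\sigma=1+\sqrt{2a}$ and $\sigma\geq\sqrt{2/a}$. For $|x|\geq1$, convexity now gives
  $a\psi(\sigma x)\geq|x|$, and so $x^2f_a(x)\leq x^2e^{-|x|}\leq4/e^2<1$.
\end{proof}

\subsection{Discrete Envelope}\label{app:discrete-envelope}

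\begin{proof}[Proof of Lemma~\ref{lem:discrete-envelope}]
  The sequence $(\pi_k)$ is nondecreasing up to $m$ and nonincreasing from $m$ on. So $f$ takes
  values in $[0,1]$ and has the required monotonicity. Fix $x$ with $f(x)>0$, and put
  $k=m+\lfloor x/h\rfloor$ and $d=|k-m|+1$, so that $|x|\leq hd$. Let $i$ range over the $d$
  integers between $m$ and $k$ inclusive. Concavity of $i\mapsto\log\pi_i$ gives
  $\pi_i\pi_{m+k-i}\geq\pi_m\pi_k$, whence
  \[
    1\geq\sum_i\pi_i=\sum_i\frac{\pi_i+\pi_{m+k-i}}2
    \geq\sum_i\sqrt{\pi_i\pi_{m+k-i}}\geq d\sqrt{h\pi_k}.
  \]
  It follows that $x^2f(x)\leq d^2h\pi_k\leq1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Devroye1986}
L.~Devroye.
\emph{Non-Uniform Random Variate Generation}.
Springer, 1986.

\bibitem{Devroye1996}
L.~Devroye.
Random variate generation in one line of code.
In \emph{Proceedings of the 1996 Winter Simulation Conference}, pages 265--272, 1996.

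\bibitem{Devroye2006}
L.~Devroye.
Nonuniform random variate generation.
In \emph{Simulation}, Handbooks in Operations Research and Management Science, volume~13.
Elsevier, 2006.

\bibitem{Devroye2014}
L.~Devroye.
Random variate generation for the generalized inverse Gaussian distribution.
\emph{Statistics and Computing}, 24:239--246, 2014.

\bibitem{Devroye2026}
L.~Devroye.
The acceptance-complement method revisited.
arXiv:2607.21275, 2026.

\bibitem{GreavesBelowOne}
D.~Greaves.
Extended one-liners for the beta, gamma, and Dirichlet distributions with shape parameters below
one.
arXiv:2604.11199, 2026.

\bibitem{Greaves2026}
D.~Greaves.
Extended one-liners for the gamma, Poisson, and binomial distributions.
arXiv:2609.11539, 2026.

\bibitem{KronmalPeterson1981}
R.~A. Kronmal and A.~V. Peterson, Jr.
A variant of the acceptance-rejection method for computer generation of random variables.
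\emph{Journal of the American Statistical Association}, 76:446--451, 1981.

\bibitem{Leydold2001}
J.~Leydold.
A simple universal generator for continuous and discrete univariate $T$-concave distributions.
\emph{ACM Transactions on Mathematical Software}, 27:66--82, 2001.

\bibitem{DLMF}
\emph{NIST Digital Library of Mathematical Functions}.
\url{https://dlmf.nist.gov/}.

\bibitem{Prunescu2024}
M.~Prunescu and L.~Sauras-Altuzarra.
An arithmetic term for the factorial function.
\emph{Examples and Counterexamples}, 5, 2024.

\bibitem{Robinson1952}
J.~Robinson.
Existential definability in arithmetic.
\emph{Transactions of the American Mathematical Society}, 72:437--449, 1952.

\bibitem{Temme1996}
N.~M. Temme.
\emph{Special Functions: An Introduction to the Classical Functions of Mathematical Physics}.
Wiley, 1996.

\bibitem{XiTanLiu2013}
B.~Xi, K.~M. Tan, and C.~Liu.
Logarithmic transformation-based gamma random number generators.
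\emph{Journal of Statistical Software}, 55(4), 2013.

\end{thebibliography}

\end{document}
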